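\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\inv}{\mathrm{inv}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[A counting proof of sensitivity preservation]
{A counting proof of sensitivity preservation under random data down-sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hellmuth, Klingenberg and Li showed that importance sampling of experiments
approximately preserves the smallest eigenvalue and the conditioning of the
Fisher Information Matrix (FIM), also under correlated noise. Their proof rests
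on a martingale concentration inequality. We give a short, self-contained proof
by counting: expand the even powers of the sampling error, and discard the terms
in which some sample occurs only once. What remains sums to a product. Besides
this count, the probabilistic argument needs only the inequalities of
Cauchy--Schwarz and Markov. It also gives a stronger theorem. If the sampling
distribution is at least $\beta$ times the optimal one, the required sample size
grows like $\beta^{-1}$ instead of $\beta^{-2}$, and this rate is best possible.
\end{abstract}

\maketitle

\begin{quote}
\noindent{\small{\bf Keywords:} inverse problems, Fisher Information Matrix,
experimental design, matrix sketching, moment method}
\end{quote}

\section{Introduction}

Suppose that a parameter $p\in\rr^K$ is to be recovered from measurements
\[
y(\xi)=\mathcal F(\xi,p)+\eta(\xi),\qquad \xi\in\Xi,
\]
where $\Xi$ is a set of $N$ possible experiments and the noise $\eta$ is a
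centered Gaussian vector with covariance $\Gamma\succ0$. Let
$G\in\rr^{N\times K}$ be the Jacobian of $\mathcal F$ with respect to $p$ at a
reference parameter. How well the data determine $p$ near that parameter is
measured by the Fisher Information Matrix (FIM)
\[
\I=G^\top\Gamma^{-1}G .
\]
For large $N$ one prefers to run a few randomly chosen experiments and to
reweight their outcomes. This leads to the following question:
\begin{center}
\emph{How many samples keep the down-sampled FIM nearly as well conditioned as $\I$?}
\end{center}

The main theorem of Hellmuth, Klingenberg and Li \cite[Theorem 3]{HKL} gives an
answer. They draw $c$ pairs of experiments from a distribution that is at least
$\beta$ times an explicit importance distribution. Let $S$ be the normalizing
constant of the latter, defined in \eqref{eq:Y} below. For a tolerance
$0<\varepsilon<\lambda_{\min}(\I)$ and a failure probability $\delta$, they show
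that
\begin{equation}\label{eq:old}
c\ \ge\ \frac{S^2}{\beta\varepsilon^2}
\Bigl(1+\sqrt{2\beta^{-1}\log(1/\delta)}\Bigr)^2
\end{equation}
samples suffice. We reach the same conclusion under the weaker condition
\begin{equation}\label{eq:new}
c\ \ge\ \frac{S^2}{\beta\varepsilon^2}\,\log(2/\delta).
\end{equation}

The work in either proof is a tail bound for the Frobenius norm of the sampling
error. The argument in \cite{HKL} follows Drineas, Kannan and Mahoney
\cite{DKM,Mahoney}. It estimates the mean of this norm, forms its Doob
martingale, bounds the increments, and invokes the Azuma--Hoeffding inequality.
The method goes back to Yurinskii \cite{Yurinskii}. Its shortest form quotes
McDiarmid's inequality \cite{McDiarmid}, whose proof then contains the
martingale.

Our proof uses the fact that the Frobenius norm comes from an inner product.
Every even power of the norm of the error is thus a polynomial in the centered
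samples. Terms that are linear in one of the samples have mean zero, and the
others are bounded by products of norms. When these bounds are inserted in the
series for $\cosh$, the multinomial coefficients cancel the factorials and the
sum factorizes. No martingale, induction, differentiation or separate estimate
of the mean error is involved, and no concentration theorem is quoted.

The tail inequality obtained in this way is known. It is a form of the Bernstein
inequality in Hilbert space of Pinelis and Sakhanenko \cite{PS}, and the use of
$\cosh$ comes from their work and from Pinelis \cite[Section 3]{Pinelis}. The
proof in \cite{Pinelis} combines a differential inequality with a
supermartingale. Related bounds have been derived from the Doob martingale
\cite[Theorem 12]{Gross} and from a Bernstein inequality for operators
\cite{Minsker}; see \cite{Janz,JS} for recent refinements for vector
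martingales. Discarding terms with a lone index is the classical moment method,
familiar from Khintchine's inequality, and we claim no priority for its use with
vectors. The contribution here is the observation that this step alone proves
the theorem of \cite{HKL}, constants included. The hypothesis
$\varepsilon<\lambda_{\min}(\I)$, which serves there to keep the smallest
eigenvalue positive, also places $\varepsilon$ in the range where the count
gives a Gaussian tail.

Section~\ref{sec:prep} contains the count, and Section~\ref{sec:main} applies it
to the FIM. These two sections form the complete proof.
Section~\ref{sec:discussion} compares it with the earlier one. The sketching
section of \cite{HKL} uses a second normalization, under which $S$ would be
halved in \eqref{eq:old}. That version is covered by a separate short argument
in Remark~\ref{rem:half} and Appendix~\ref{app}.

\section{Technical preparation: counting indices}\label{sec:prep}

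Let $H$ be a finite-dimensional real inner product space. In the application,
$H$ is $\rr^{K\times K}$ with the Frobenius inner product.

\begin{theorem}[cf.\ \cite{PS,Pinelis}]\label{thm:count}
Let $b,v>0$, and let $D_1,\dots,D_c$ be independent copies of a random vector
$D\in H$ with $\E D=0$, $\|D\|\le b$ and $\E\|D\|^2\le v$. Then, for
$0<\varepsilon\le 2v/b$,
\[
\PP\Bigl(\Bigl\|\frac1c\sum_{j=1}^cD_j\Bigr\|\ge\varepsilon\Bigr)
\le 2\exp\Bigl(-\frac{c\varepsilon^2}{4v}\Bigr).
\]
\end{theorem}

\begin{proof}
Put $Z=\sum_jD_j$ and $t=\varepsilon/(2v)$, so that $t\|D\|\le1$. For an integer
$m\ge0$, expand
\[
\|Z\|^{2m}=\sum_{j_1,\dots,j_{2m}=1}^c
\langle D_{j_1},D_{j_2}\rangle\cdots\langle D_{j_{2m-1}},D_{j_{2m}}\rangle .
\]
In a given term, let $n_j$ be the number of times the index $j$ occurs. If some
$n_j$ equals $1$, the term is linear in $D_j$, which is centered and independent
of the other vectors. Such a term has mean zero. Every other term has mean at
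most $\prod_j\E\|D\|^{n_j}$, by Cauchy--Schwarz and independence.

There are $(2m)!/(n_1!\cdots n_c!)$ terms with prescribed multiplicities
$n_1+\dots+n_c=2m$. Multiply by $t^{2m}/(2m)!$ and sum over $m$. Allowing odd
values of $n_1+\dots+n_c$ only adds nonnegative terms, so
\begin{equation}\label{eq:count}
\E\cosh(t\|Z\|)
\le\sum_{n_1,\dots,n_c\in\{0,2,3,\dots\}}\ \prod_{j=1}^c
\frac{t^{n_j}\E\|D\|^{n_j}}{n_j!}
=\Bigl(1+\sum_{n\ge2}\frac{t^n\E\|D\|^n}{n!}\Bigr)^c .
\end{equation}
For $n\ge2$ we have $t^n\E\|D\|^n\le t^2v$, because $t\|D\|\le1$. Since
$\sum_{n\ge2}1/n!\le1$, the right-hand side is at most
$(1+t^2v)^c\le e^{ct^2v}$. Markov's inequality and $\cosh x\ge e^x/2$ now give
\[
\PP(\|Z\|\ge c\varepsilon)\le2e^{ct^2v-ct\varepsilon}
=2e^{-c\varepsilon^2/(4v)}.\qedhere
\]
\end{proof}

\section{The down-sampling guarantee}\label{sec:main}

\subsection{Setup and Sampling Scheme}

We work under the standing hypothesis of \cite{HKL}.

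\begin{assumption}\label{ass}
The covariance $\Gamma$ is positive definite, and $\I=G^\top\Gamma^{-1}G$ has
rank $K$.
\end{assumption}

Write $G_{\xi,:}$ for the row of $G$ that belongs to the experiment $\xi$. As in
\cite[(16)--(17)]{HKL}, set
\begin{equation}\label{eq:Y}
\begin{gathered}
\Y_{\xi,\theta}=(\Gamma^{-1})_{\xi,\theta}
\bigl(G_{\xi,:}^\top G_{\theta,:}+G_{\theta,:}^\top G_{\xi,:}\bigr),\\
S=\sum_{\xi,\theta\in\Xi}\|\Y_{\xi,\theta}\|_F,\qquad
\tilde\pi(\xi,\theta)=\frac{\|\Y_{\xi,\theta}\|_F}{S}.
\end{gathered}
\end{equation}
The matrices $\Y_{\xi,\theta}$ are symmetric and sum to $2\I$. In particular,
$S>0$. Given a probability distribution $\pi$ on $\Xi\times\Xi$, draw
independent pairs $(\xi_1,\theta_1),\dots,(\xi_c,\theta_c)$ from $\pi$. The
down-sampled FIM is
\begin{equation}\label{eq:Ic}
\I_c=\frac1c\sum_{j=1}^cX_j,\qquad
X_j=\frac{\Y_{\xi_j,\theta_j}}{2\pi(\xi_j,\theta_j)}.
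\end{equation}
We denote the extreme eigenvalues of $\I$ by
$\lambda_{\min}^\Xi,\lambda_{\max}^\Xi$ and those of $\I_c$ by
$\lambda_{\min}^c,\lambda_{\max}^c$. The inverse condition numbers are
$c_\inv^\Xi=\lambda_{\min}^\Xi/\lambda_{\max}^\Xi$ and
$c_\inv^c=\lambda_{\min}^c/\lambda_{\max}^c$.

\subsection{Preservation of Sensitivity}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\pi\ge\beta\tilde\pi$ with
$\beta\in(0,1]$. Fix $\delta\in(0,1)$ and
$\varepsilon\in(0,\lambda_{\min}^\Xi)$. If $c$ satisfies \eqref{eq:new}, and in
particular if it satisfies \eqref{eq:old}, then with probability at least
$1-\delta$,
\begin{equation}\label{eq:conclusion}
\lambda_{\min}^c\ge\lambda_{\min}^\Xi-\varepsilon>0
\qquad\text{and}\qquad
c_\inv^c\ge c_\inv^\Xi\,
\frac{\lambda_{\min}^\Xi-\varepsilon}{\lambda_{\min}^\Xi+\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{eq:old} implies \eqref{eq:new}, since the squared bracket is at
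least $1+\log(1/\delta)\ge\log(2/\delta)$.

Write $X=X_1$. As $\pi\ge\beta\tilde\pi$, every pair with $\Y_{\xi,\theta}\ne0$
has positive probability, and
\begin{equation}\label{eq:moments}
\E X=\I,\qquad \E\|X\|_F=\frac S2,\qquad \|X\|_F\le\frac S{2\beta}.
\end{equation}
Hence $\|\I\|_F\le S/2$, and the centered matrix $D=X-\I$ satisfies
\begin{equation}\label{eq:bv}
\|D\|_F\le b:=\frac S\beta,\qquad
\E\|D\|_F^2\le\E\|X\|_F^2\le v:=\frac{S^2}{4\beta}.
\end{equation}
Theorem~\ref{thm:count} applies because
$\varepsilon<\lambda_{\min}^\Xi\le\|\I\|_F\le S/2=2v/b$. It yields
\[
\PP\bigl(\|\I_c-\I\|_F\ge\varepsilon\bigr)
\le2e^{-c\beta\varepsilon^2/S^2}\le\delta .
\]

Whenever $\|\I_c-\I\|_F\le\varepsilon$, we have
$|u^\top(\I_c-\I)u|\le\varepsilon$ for every unit vector $u$. Therefore
\[
\lambda_{\min}^c\ge\lambda_{\min}^\Xi-\varepsilon>0,\qquad
\lambda_{\max}^c\le\lambda_{\max}^\Xi+\varepsilon
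\le\frac{\lambda_{\min}^\Xi+\varepsilon}{c_\inv^\Xi}.
\]
Dividing the first bound by the second completes the proof.
\end{proof}

\begin{example}[The rates in $\beta$ and $\delta$ are sharp]\label{ex:sharp}
Let $K=1$, $\Xi=\{1,2\}$, $\Gamma=\mathrm{Id}$ and $G=(1,0)^\top$. Then $\I=1$,
$S=2$ and $\tilde\pi(1,1)=1$. Take $\varepsilon=1/2$ and $\beta,\delta\le1/2$,
and put $\pi(1,1)=\beta$ and $\pi(2,2)=1-\beta$. With probability
$(1-\beta)^c\ge e^{-2\beta c}$, the informative experiment is never drawn and
$\I_c=0$. The conclusion of Theorem~\ref{thm:main} thus requires
$c\ge\log(1/\delta)/(2\beta)$, while \eqref{eq:new} reads
$c\ge16\log(2/\delta)/\beta$. The two bounds agree up to an absolute factor.
\end{example}

\subsection{Other Normalizations}

A factor $2$ is placed in more than one way in \cite{HKL}. Formulas
\eqref{eq:Y} and \eqref{eq:Ic} follow the sum in \cite[(16)]{HKL}, which
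defines $\Y_{\xi,\theta}$ just before the main theorem. The guarantee holds
under the other readings too.

\begin{remark}[The weights]
The weight matrix $P$ in \cite[(15)]{HKL}, taken literally, produces $2\I_c$ in
place of $\I_c$. Doubling a positive definite matrix increases its smallest
eigenvalue and leaves its condition number unchanged, so \eqref{eq:conclusion}
remains true.
\end{remark}

\begin{remark}[The summands]\label{rem:half}
In \cite[Section 2.1]{HKL}, the letter $\Y$ stands for half of the matrix in
\eqref{eq:Y}. With that convention, \eqref{eq:old} would have $S/2$ in place of
$S$, and Theorem~\ref{thm:main} would not cover every $\beta$ and $\delta$. For
this version, use Theorem~\ref{thm:replace} of the appendix in place of
Theorem~\ref{thm:count}. By \eqref{eq:moments} and \eqref{eq:bv}, it applies
with $R=S/(2\beta)$ and $v=S^2/(4\beta)$. Thus, with probability at least
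$1-\delta$,
\begin{equation}\label{eq:half}
\|\I_c-\I\|_F\le
\frac{1+\sqrt{2\beta^{-1}\log(1/\delta)}}{\sqrt{\beta c}}\cdot\frac S2 .
\end{equation}
The right-hand side is at most $\varepsilon$ exactly when \eqref{eq:old} holds
with $S/2$. The last paragraph of the proof of Theorem~\ref{thm:main} then gives
\eqref{eq:conclusion}.

Inequality \eqref{eq:half} is the sketching bound \cite[Theorem 2]{HKL} with its
stated constant. The calculation in \cite[Appendix B]{HKL} gives $8$ instead of
$2$ under the square root. That is enough for \eqref{eq:old} with $S$ as in
\eqref{eq:Y}, and McDiarmid's inequality would also recover the $2$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The single inequality \eqref{eq:count} replaces the estimate of the mean error,
the Doob martingale, the bound on its increments and the Azuma--Hoeffding
inequality. It also shows where the gain in $\beta$ comes from. An argument by
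bounded differences charges each sample the square of its largest possible norm,
which is of order $S^2/\beta^2$. In the expansion, every sample that appears in
a surviving term appears at least twice. It can therefore be charged its second
moment, which is only of order $S^2/\beta$.

The count uses no positivity of the summands. This matters for correlated noise,
where the matrices $\Y_{\xi,\theta}$ can be indefinite. It does use the
independence of the draws. Like the original theorem, it therefore makes no
assertion about the interacting ensemble samplers used in the computations of
\cite{HKL}.

\appendix

\section{Appendix: The bound used in Remark~\ref{rem:half}}\label{app}

The following inequality is not needed for Theorem~\ref{thm:main}. It is a
well-known consequence of \cite{McDiarmid}. We prove it directly, by replacing
the summands one at a time with deterministic orthogonal vectors. The comparison
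with orthogonal steps is borrowed from the minimax analysis of online linear
games in \cite{ABRT}. The estimate of $\psi$ below is the standard proof of
Hoeffding's lemma \cite{Hoeffding}.

\begin{theorem}\label{thm:replace}
Let $R,v>0$, and let $X_1,\dots,X_c$ be independent copies of a random vector
$X\in H$ with $\E X=M$, $\|X\|\le R$ and $\E\|X-M\|^2\le v$. For
$\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Bigl\|\frac1c\sum_{j=1}^cX_j-M\Bigr\|
\le\frac{\sqrt v+R\sqrt{2\log(1/\delta)}}{\sqrt c}.
\]
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_c$ be the standard basis of $\rr^c$. In the orthogonal sum
$H\oplus\rr^c$, put
\[
W_k=\sum_{j\le k}(X_j-M)+\sqrt v\sum_{j>k}e_j,\qquad 0\le k\le c .
\]
Fix $k\ge1$ and the values of $X_1,\dots,X_{k-1}$, and let $\E_k$ average over
$X_k$ alone. The vector $z=W_{k-1}-\sqrt v\,e_k$ is then fixed and orthogonal to
$e_k$. The random variable $V=\|W_k\|=\|z+X_k-M\|$ satisfies
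\[
(\E_kV)^2\le\E_kV^2\le\|z\|^2+v=\|W_{k-1}\|^2,
\qquad \bigl|V-\|z-M\|\bigr|\le R .
\]
Let $\psi(t)=\log\E_ke^{tV}$. Then $\psi(0)=0$ and
$\psi'(0)=\E_kV\le\|W_{k-1}\|$. Moreover, $\psi''(t)$ is the variance of $V$
under the law reweighted by $e^{tV-\psi(t)}$. This variance is at most $R^2$,
because $V$ stays within $R$ of a constant. Hence
$\psi(t)\le t\|W_{k-1}\|+t^2R^2/2$ for $t\ge0$. Exponentiating and averaging
over $X_1,\dots,X_{k-1}$, we obtain
\[
\E e^{t\|W_k\|}\le e^{t^2R^2/2}\,\E e^{t\|W_{k-1}\|}.
\]
Since $\|W_0\|=\sqrt{cv}$, these $c$ inequalities and Markov's inequality give
\[
\PP\bigl(\|W_c\|>\sqrt{cv}+a\bigr)\le e^{ct^2R^2/2-ta}.
\]
For $a=R\sqrt{2c\log(1/\delta)}$ and $t=a/(cR^2)$, the right-hand side equals
$\delta$. As $W_c=\sum_j(X_j-M)$, this is the claim.
\end{proof}

\end{document}
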